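# Can Reshuffling SGD be Worse than GD in Linear Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie proved the Recht–Ré matrix AM-GM inequality for linear regression with incoherent, well-conditioned data and step-size $\eta\le 1/(6n)$. We determine how far this theorem can be improved. For *every* $\eta\in(0,1]$, we construct unit-norm data, arbitrarily incoherent and arbitrarily close to isotropic, that violate the inequality by a factor approaching $e^{2\eta}$ per epoch. We prove a matching upper bound, so $e^{2\eta}$ is the exact worst case as the coherence tends to zero. We also show that the inequality holds for all unit-norm data in $\mathbb R^d$ up to a step-size of order $\sqrt{d/n}$, and that this order is optimal for $n^{3/4}\le d\le n$.

## 1 Introduction

Least squares is the standard test case for comparing sampling schemes in stochastic gradient descent (SGD). On a consistent system with unit-norm data $x_1,\dots,x_n$, a step on the $i$-th equation multiplies the error by $A_i=I-\eta x_ix_i^T$. This is the least mean squares algorithm, and for $\eta=1$ it is the Kaczmarz method. With these algorithms in mind, Recht and Ré [8] conjectured that all positive semidefinite matrices satisfy

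$$
\Big\|\frac1{n!}\sum_{\sigma\in\mathcal S_n}\prod_{i=1}^nA_{\sigma(i)}\Big\|\le\Big\|\frac1n\sum_{i=1}^nA_i\Big\|^n. \tag{1}
$$

In words, the expected iterate of random reshuffling (RS) should contract at least as fast as gradient descent (GD).

Lai and Lim [5] and De Sa [3] disproved (1). Yun, Sra and Jadbabaie [11] then proposed restricting it to matrices with $(1-\eta)I\preceq A_i\preceq I$. Peng [7] proved this version for $\eta\le1/(4n^2+1)$. Liu [6] proved it for $\eta\le1/(16\sqrt n+1)$ and showed that the order $n^{-1/2}$ is optimal.

These results leave the motivating case unsettled, for two reasons.

- In the explicit counterexamples to (1) in [3, 6], the component Hessians have rank $n-1$. In linear regression they have rank one.
- Regression data have useful geometry. In [11, Section 4.3], inequality (1) is proved for $\eta\le1/(6n)$ under the following assumptions, and one may hope that geometry of this kind permits a constant step-size.

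> **(A1)** $|x_i^Tx_j|\le n^{-1/2}$ for $i\ne j$.  **(A2)** $n^{-1/4}I\preceq\sum_ix_ix_i^T\preceq n^{1/4}I$.

**Contributions & paper organization.** Let $\lambda$ be the smallest eigenvalue of $\sum_ix_ix_i^T$. Our main results (Theorems 1 and 2) say the following.

> *On incoherent data, reshuffling can be as slow as GD would be with $\lambda-2$ in place of $\lambda$, and it cannot be slower.*

To our knowledge, no counterexample to (1) was known for linear regression. Theorem 3 finds the order of the step-size at which violations begin.

Section 2 gives a simple counterexample and explains the constant $2$. Section 3 states the theorems. Section 4 derives them from three lemmas, which are proved in Appendix A.

## 2 Background and motivation

**Notation.** The data $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, with $n\ge2$ and $d\le n$. The step-size satisfies $\eta\in(0,1]$. Norms are Euclidean or spectral. Put

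$$
M_i=x_ix_i^T,\quad S=\sum_iM_i,\quad \lambda=\lambda_{\min}(S),\quad \delta=\max_{i\ne j}|x_i^Tx_j|,\quad \xi=\eta\delta\sqrt{1+\lambda}.
$$

We call $\delta$ the coherence. Evaluating $\operatorname{tr}S$ and $x_1^TSx_1$ gives

$$
\lambda\le n/d,\qquad \lambda\le1+n\delta^2. \tag{2}
$$

### 2.1 Connection of (1) to the convergence of SGD

Let $R=\frac1{n!}\sum_\sigma\prod_i(I-\eta M_{\sigma(i)})$. Over $K$ epochs, reshuffling multiplies the expected error by $W_{\rm RS}=R^K$. Over $nK$ steps, GD multiplies the error by $W_{\rm GD}=(I-\eta S/n)^{nK}$, and with-replacement SGD does the same in expectation.

Reversing permutations shows that $R$ is symmetric. Hence

$$
\|W_{\rm RS}\|=\|R\|^K,\qquad \|W_{\rm GD}\|=(1-\eta\lambda/n)^{nK}\le e^{-\eta\lambda K}. \tag{3}
$$

We also use the following expansion, valid for any matrices $B_i$:

$$
\mathbb E_\sigma\prod_{i=1}^n(I-tB_{\sigma(i)})=\sum_{m\ge0}\frac{(-t)^m}{m!}\sum_{i_1,\dots,i_m\text{ distinct}}B_{i_1}\cdots B_{i_m}. \tag{4}
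$$

### 2.2 Motivation: The Kaczmarz method violates (1)

Let $n$ be even, let $u,z_1,\dots,z_{n/2}$ be an orthonormal basis, and put $s^2=3/n$. Take $\eta=1$ and the $n$ data points $su\pm\sqrt{1-s^2}\,z_j$. Then $\lambda=2(1-s^2)$, so the right side of (1) tends to $e^{-2}\approx0.135$.

By (4), $u^TRu=\sum_m(-1)^mc_m/m!$, where $c_m$ sums $u^TM_{i_1}\cdots M_{i_m}u$ over distinct indices. Two distinct data points have inner product $s^2$, plus an extra term $-(1-s^2)$ if they share the same $z_j$. Because the indices are distinct, the extra term cannot be used twice in a row. Grouping by the number $k$ of times it is used gives

$$
\lim_{n\to\infty}c_m=\sum_k\binom{m-k}{k}(-1)^k3^{m-k},\qquad |c_m|\le4^m.
$$

The limits satisfy $c_m=3c_{m-1}-3c_{m-2}$, with $c_0=1$ and $c_1=3$. By dominated convergence,

$$
u^TRu\longrightarrow2e^{-3/2}\cos\Big(\frac{\sqrt3}2+\frac\pi3\Big)\approx-0.150.
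$$

Thus (1) fails for all large even $n$. This example uses a large step and nearly antiparallel pairs. We will see that neither is needed.

### 2.3 Motivation: Where the constant 2 comes from

Let $B_1,\dots,B_n$ be symmetric $d\times d$ matrices with sum $D$. Consider the Euclidean space $\mathcal F$ of families $v=(v_J)_{J\subseteq[n]}$ with blocks $v_J\in\mathbb R^d$. We call $|J|$ the *level* of a block. Write $z\otimes e_J$ for the family with $z$ in block $J$ and zeros elsewhere. A $d\times d$ matrix acts on $\mathcal F$ blockwise. Define

$$
(\mathcal Nv)_J=|J|v_J,\qquad(\mathcal Bv)_J=\sum_{i\in J}B_iv_J,\qquad(\mathcal Cv)_J=\sum_{i\in J}B_iv_{J\setminus\{i\}},
$$

$$
\mathcal H=D-2\mathcal B+\mathcal C-\mathcal C^T.
$$

**Lemma 1.** *For all $u\in\mathbb R^d$ and $t\in\mathbb R$,*
$$
\mathbb E_\sigma\prod_i(I-tB_{\sigma(i)})\,u=\big(e^{-t\mathcal H}(u\otimes e_\emptyset)\big)_\emptyset.
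$$

*Proof.* Identify $\mathcal F$ with $\mathbb R^d\otimes(\mathbb R^2)^{\otimes n}$. Then $\mathcal H=\sum_iB_i\otimes E_i$, where $E_i$ acts on the $i$-th copy of $\mathbb R^2$ as $\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$. The $E_i$ commute and square to zero. A product of distinct $E_i$ has $(\emptyset,\emptyset)$ entry $1$. Expanding the exponential therefore gives (4). ∎

For $B_i=M_i$, the symmetric part of $\mathcal H$ on block $J$ is $S-2\sum_{i\in J}x_ix_i^T$. When the data are incoherent and $J$ is small, the last sum is nearly a projection. This suggests the decay rate $\lambda-2$. An upper bound must control the large sets $J$. A matching example must make the flow leave block $\emptyset$, stay away for almost the whole epoch, and return at its end.

Both arguments use the following consequences of Cauchy–Schwarz over the pairs $(J,i)$ with $i\in J$:

$$
|\langle v,\mathcal Cw\rangle|^2\le\langle v,\mathcal Nv\rangle\Big\langle w,\sum_iB_i^2w\Big\rangle, \tag{5}
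$$

$$
|\langle v,\mathcal Cw\rangle|^2\le\langle v,\mathcal Bv\rangle\langle w,Dw\rangle\qquad\text{if all }B_i\succeq0. \tag{6}
$$

**Related techniques.** Commuting square-zero variables are a known device for enforcing distinct indices [9]. Fock spaces, of which $\mathcal F$ is a finite analogue, are used for matrix concentration in [1]. Our exponential weights follow the idea of Combes and Thomas [2]. The use of a simplex goes back to De Sa [3], and Liu [6] tunes the resulting oscillation to the length of an epoch. Our construction stacks simplices along a tree and ends it with a strongly damped layer.

## 3 Main results: The RS-GD inequality in linear regression

**Theorem 1.** *For every $\eta\in(0,1]$ and $\varepsilon\in(0,1)$, there are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, for some $n\ge d$, such that*

$$
\delta\sqrt{1+\lambda}\le\varepsilon,\qquad\lambda I\preceq S\preceq(1+\varepsilon)\lambda I,\qquad\lambda_{\max}(R)\ge e^{-\eta(\lambda-2+\varepsilon)}.
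$$

*In particular, $\|W_{\rm RS}\|\ge e^{(2-\varepsilon)\eta K}\|W_{\rm GD}\|$ for every $K\ge1$.*

**Theorem 2.** *For all unit-norm data with $\eta\delta\le\frac12$ and all $K\ge1$,*

$$
\|R\|\le e^{-\eta(\lambda-2-4\xi-4\xi^2)},\qquad\|W_{\rm RS}\|\le e^{(2\eta+4\xi+8\xi^2)K}\|W_{\rm GD}\|.
$$

Together, the theorems show that for every $\eta\in(0,1]$ and $K\ge1$,

$$
\lim_{\varepsilon\downarrow0}\ \sup\left\{\frac{\|W_{\rm RS}\|}{\|W_{\rm GD}\|}:\ \text{unit-norm data with }\delta\sqrt{1+\lambda}\le\varepsilon\right\}=e^{2\eta K}.
$$

**Theorem 3.** *There are absolute constants $c,C,C'>0$ such that the following hold for every $K\ge1$.*

*(a) All unit-norm data satisfy $\|W_{\rm RS}\|\le\|W_{\rm GD}\|$ whenever $\eta\le c/\sqrt{1+\lambda}$. In particular, this holds for $\eta\le c\sqrt{d/(2n)}$.*

*(b) If $C'\le n/d\le n^{1/4}$, there are $n$ unit vectors in $\mathbb R^d$ with $I\preceq S\preceq3(n/d)I$ such that $\|W_{\rm RS}\|>\|W_{\rm GD}\|$ at the step-size $\eta=C\sqrt{d/n}\le1$.*

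**How far can the step-size $1/(6n)$ be raised?** Under (A1) alone, (2) gives $\lambda\le2$. An absolute constant step-size is therefore admissible, and (A2) is unnecessary.

Under (A2) alone, the largest admissible step-size is $\Theta(n^{-1/8})$. Part (a) gives the lower bound, and part (b) with $d=\lceil3n^{3/4}\rceil$ gives the upper bound.

With neither assumption, part (a) improves the order in [6] by a factor $\sqrt d$. We have not optimized $c$, so these improvements concern large $n$ and $d$.

**Does incoherence with near-isotropy permit a constant step-size?** No. Theorem 1 rules this out for any fixed bounds $\delta\le\varepsilon$ and $\lambda_{\max}(S)/\lambda\le1+\varepsilon$. Assumption (A1) succeeds because it forces $\lambda$ to be small.

**Which data does Theorem 2 cover?** Independent uniform points on the sphere have $\delta=O(\sqrt{(\log n)/d})$ with high probability. By (2), $\xi\to0$ whenever $n\log n=o(d^2)$. Throughout this range, (1) holds up to the factor $e^{2\eta}+o(1)$ at every step-size. We do not know whether an absolute constant factor suffices for arbitrary coherent data.

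**What does this say about the algorithms?** In Theorem 1, let the initial error be a top eigenvector of $R$. By Jensen's inequality, the expected distance of reshuffling from the solution is at least $e^{(2-\varepsilon)\eta K}$ times that of GD. The comparison with with-replacement SGD concerns only its expected iterate.

At $\eta=1$ the $A_i$ are projections onto hyperplanes. Thus the AM-GM inequality for projections, conjectured by Sun, Luo and Ye [10, Conjecture 3.1], fails already in codimension one.

## 4 Proofs of the theorems

### 4.1 Proof of Theorem 1

The construction is summarized by the following lemma, proved in Appendix A.1.

**Lemma 2.** *Fix an integer $L\ge1$ and $\gamma\in(0,1]$. For $1\le j\le L+1$, set*

$$
\omega_j=2\cos\frac{j\pi}{L+2},\qquad p_j=\frac2{L+2}\sin^2\frac{j\pi}{L+2}.
$$

*There is $C_1=C_1(L,\gamma)\ge1$ with the following property. For every $\lambda\ge C_1$ and every odd $N\ge\lambda^2$, there are $N+N^2+\dots+N^{L+1}$ unit vectors with*

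$$
\lambda_{\min}(S)=\lambda,\qquad\lambda_{\max}(S)\le(1+\gamma)\lambda,\qquad\delta\le C_1\sqrt{\lambda(\log N)/N},
$$

*and a unit vector $u$, such that for every $\eta\in(0,1]$ with $\xi\le\frac12$,*

$$
\Big|e^{\eta\lambda}u^TRu-\sum_{j=1}^{L+1}p_j\cos(\eta\sqrt\lambda\,\omega_j)\,e^{\eta(2-(2+1/\gamma)p_j)}\Big|\le C_1\Big(\frac1{\sqrt\lambda}+\frac{\eta\lambda}{\sqrt N}\Big). \tag{7}
$$

Take $\gamma=\varepsilon$. Choose $L$ so large that $(2+1/\gamma)p_j\le\varepsilon/2$ for all $j$.

By Dirichlet's simultaneous approximation theorem, there is a sequence of integers $m\to\infty$ along which every $m\omega_j$ tends to $0$ modulo $1$. Put $\lambda=(2\pi m/\eta)^2$. All cosines in (7) then tend to $1$. Since $\sum_jp_j=1$, the sum in (7) has limit at least $e^{\eta(2-\varepsilon/2)}$.

Fix $m$ so large that $\lambda\ge C_1$ and this sum exceeds $e^{\eta(2-\varepsilon)}+C_1/\sqrt\lambda$. Now let $N\to\infty$. Both $\delta\sqrt{1+\lambda}$ and $\eta\lambda/\sqrt N$ tend to zero. For large $N$ we obtain $u^TRu\ge e^{-\eta(\lambda-2+\varepsilon)}$, and (3) finishes the proof. ∎

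### 4.2 Proof of Theorem 2

We use the following estimate, proved in Appendix A.2.

**Lemma 3.** *Let $B_i=M_i$ and $\eta\delta\le\frac12$. If $v\in\mathcal F$ is supported on levels at most $k$ and $0\le t\le\eta$, then*

$$
\big\|(e^{-t(\mathcal H-\lambda I)}v)_\emptyset\big\|\le e^{k+t(2+4\xi+4\xi^2)}\|v\|.
$$

With $k=0$ and $t=\eta$, Lemmas 1 and 3 give the bound on $\|R\|$.

For the second bound, it suffices to take $K=1$. If $d=1$, then $W_{\rm RS}=W_{\rm GD}$. Otherwise $\mu=\eta\lambda/n\le\frac12$, so

$$
\|W_{\rm GD}\|^{-1}=(1-\mu)^{-n}\le e^{\eta\lambda(1+\mu)}.
$$

If $\lambda\le\frac43$, this is at most $e^{2\eta}$, and $\|R\|\le1$ suffices. If $\lambda>\frac43$, then (2) gives $\lambda\le4n\delta^2$, so $\eta\lambda\mu\le4\xi^2$. Multiplying by the bound on $\|R\|$ proves the claim. ∎

### 4.3 Proof of Theorem 3

**Part (a).** The next lemma, proved in Appendix A.3, is a variance-sensitive analogue of [6, Theorem 3.4].

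**Lemma 4.** *There is an absolute constant $\kappa\in(0,\frac1{20}]$ with the following property. If symmetric matrices $B_i$ satisfy*

$$
D=\sum_iB_i\succeq0,\qquad\|B_i\|\le\kappa,\qquad\sum_iB_i^2\preceq\kappa^2(I+D),
$$

*then $\|\mathbb E_\sigma\prod_i(I-B_{\sigma(i)})\|\le1$.*

We may assume $d\ge2$, so that $\mu=\eta\lambda/n\le\eta/2$. Normalize as in [6, 7] by writing $I-\eta M_i=(1-\mu)(I-B_i)$. Then $D=\eta(S-\lambda I)/(1-\mu)\succeq0$. Each $B_i$ has the two eigenvalues $\beta_+$ and $-\beta_-$, where

$$
0\le\beta_-=\frac\mu{1-\mu}\le\beta_+=\frac{\eta-\mu}{1-\mu}\le\eta.
$$

Consequently,

$$
\sum_iB_i^2=(\beta_+-\beta_-)D+n\beta_+\beta_-I\preceq\eta D+2\eta^2\lambda I.
$$

With $c=\kappa^2$, Lemma 4 applies and gives $\|R\|\le(1-\mu)^n$. The second sentence of (a) follows from (2).

**Part (b).** Use Lemma 2 with $L=\gamma=1$. Then $\omega_j=\pm1$ and $p_j=\frac12$, so the sum in (7) equals $\cos(\eta\sqrt\lambda)e^{\eta/2}$.

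Fix an integer $m\ge C_1$. Put $\eta=2\pi m/\sqrt\lambda$, and let $N$ be the least odd integer at least $(8C_1\lambda)^2$. For all sufficiently large $\lambda$, we have $\eta\le1$ and $\xi=O(\sqrt{(\log\lambda)/\lambda})\le\frac12$. Hence

$$
e^{\eta\lambda}u^TRu\ge e^{\eta/2}-\frac\eta{2\pi}-\frac\eta8>1.
$$

This example has $n_0\le C_2\lambda^4$ points in dimension $d_0\le n_0/\lambda\le C_2\lambda^3$, where $C_2$ is absolute.

Given $n$ and $d$, take $\lambda=c_1n/d$, where $c_1\le\frac14$ is a positive constant with $C_2c_1^3\le\frac12$. Since $n/d\le n^{1/4}$, we have $n_0\le n/2$ and $d_0\le d/2$. Add $d-d_0$ new coordinate vectors, repeated as evenly as possible to make $n$ points in total.

For large $C'$, their multiplicities lie in $[\lambda,3n/d]$. The new factors act as the identity on the original space, so $u^TRu$ and $\lambda_{\min}(S)$ are unchanged. Now (3) proves (b) with $C=2\pi m/\sqrt{c_1}$. ∎

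## References

1. A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
2. J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
3. C. De Sa. Random reshuffling is not always better. *NeurIPS*, 2020.
4. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
5. Z. Lai and L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML*, 2020.
6. X. Liu. Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.
7. B. Peng. A resolution of the SS–RS–GD inequalities. arXiv:2607.22620, 2026.
8. B. Recht and C. Ré. Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. *COLT*, 2012.
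9. R. Schott and G. S. Staples. *Operator Calculus on Graphs*. Imperial College Press, 2012.
10. R. Sun, Z.-Q. Luo and Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. arXiv:1503.06387.
11. C. Yun, S. Sra and A. Jadbabaie. Can single-shuffle SGD be better than reshuffling SGD and GD? arXiv:2103.07079, 2021.

## A Proofs of technical lemmas

### A.1 Proof of Lemma 2

In this proof, $O(\cdot)$ bounds a norm, with a constant depending only on $L$ and $\gamma$. Put $\tau=\lambda^{-1/2}+\lambda/\sqrt N$. We use Lemma 3, whose proof is independent of this one.

**Step 1: Frames.** Given $\Omega\subseteq\{1,\dots,(N-1)/2\}$ of size $r$, define

$$
y_j=r^{-1/2}\big(\cos(2\pi jm/N),\ \sin(2\pi jm/N)\big)_{m\in\Omega}\in\mathbb R^{2r},\qquad j\in[N].
$$

These are unit vectors. Orthogonality of characters gives $\sum_jy_j=0$ and $\sum_jy_jy_j^T=\frac N{2r}I$. Moreover, $y_j^Ty_{j'}$ is the average of $\cos(2\pi(j-j')m/N)$ over $m\in\Omega$. We need two choices of $\Omega$.

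The full set gives the *simplex*. Its frame constant is $N/(N-1)$, and its pairwise inner products are $-1/(N-1)$.

For the *leaf frame*, take $r=\lceil N/(2(1+\gamma)\lambda)\rceil$. Since $N\ge\lambda^2$,

$$
(1+\gamma)\lambda-8\le\frac N{2r}\le(1+\gamma)\lambda.
$$

By Hoeffding's inequality [4], the average of $r$ samples drawn without replacement from a population in $[-1,1]$ deviates from its mean by at least $t$ with probability at most $2e^{-rt^2/2}$. A union bound over the $N-1$ nonzero differences modulo $N$ therefore gives a set $\Omega$ with

$$
|y_j^Ty_{j'}|\le\frac1{N-1}+\sqrt{\frac{2\log(2N)}r}\qquad(j\ne j').
$$

**Step 2: The data.** Take the complete $N$-ary rooted tree of depth $L+1$. Write $|a|$ for the depth of a vertex $a$, and $a^-$ for its parent. We assign a unit vector $z_a$ to each vertex.

The root receives $u$. Each group of $N$ siblings receives a copy of the simplex, or of the leaf frame if they are leaves. Each copy lies in its own space, orthogonal to $u$ and to all other copies. Let $F_k$ be the span of the vectors at depth $k$. The ambient space is $F_0\oplus\dots\oplus F_{L+1}$.

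There is one data point for each non-root vertex:

$$
x_a=s_kz_{a^-}+\sqrt{1-s_k^2}\,z_a,\qquad k=|a|.
$$

The positive numbers $s_k$ are defined by

$$
Ns_1^2=\lambda,\qquad Ns_{k+1}^2=\lambda\frac{N-1}N-1+s_k^2\quad(1\le k\le L).
$$

Thus $\lambda-2\le Ns_k^2\le\lambda$. It follows that

$$
\sqrt Ns_k=\sqrt\lambda+O(\lambda^{-1/2}),\qquad\|x_a-z_a\|\le2\sqrt{\lambda/N}. \tag{8}
$$

The second estimate and Step 1 give the stated bound on $\delta$.

The vectors $z_a$ in each sibling group sum to zero, so all cross terms in $S$ vanish. Hence $S$ is scalar on every $F_k$:

- On $F_0$ it equals $Ns_1^2=\lambda$.
- On $F_k$, for $1\le k\le L$, it equals $\frac N{N-1}(1-s_k^2+Ns_{k+1}^2)=\lambda$.
- On $F_{L+1}$ it equals $(1-s_{L+1}^2)\frac N{2r}=(1+\gamma)\lambda-O(1)$.

For large $\lambda$, the last value lies in $[\lambda,(1+\gamma)\lambda]$. This proves the claims about the spectrum.

**Step 3: The action of $\mathcal H$ on paths.** Take $B_a=x_ax_a^T$ and put $\mathcal G=\mathcal H-\lambda I$. Let $J(a)$ be the set of non-root vertices on the path from the root to $a$, including $a$ itself when it is not the root. The vectors

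$$
\phi_k=N^{-k/2}\sum_{|a|=k}z_a\otimes e_{J(a)},\qquad0\le k\le L+1,
$$

are orthonormal, and $\phi_0=u\otimes e_\emptyset$. With $\phi_{-1}=0$, we claim that

$$
\mathcal G\phi_k=\sqrt\lambda(\phi_{k+1}-\phi_{k-1})-2\cdot\mathbf 1_{k\ge1}\phi_k+O(\tau),\qquad0\le k\le L. \tag{9}
$$

First let $1\le k=|a|\le L+1$. Among the data points indexed by $J(a)$, only $x_a$ is not orthogonal to $z_a$. Also, the sum of $x_a$ over a sibling group is $Ns_kz_{a^-}$. By (8),

$$
\mathcal B\phi_k=\phi_k+O(\tau),\qquad\mathcal C^T\phi_k=\sqrt Ns_k\sqrt{1-s_k^2}\,\phi_{k-1}=\sqrt\lambda\,\phi_{k-1}+O(\tau). \tag{10}
$$

Both operators annihilate $\phi_0$. Next,

$$
\mathcal C\phi_k=N^{-k/2}\sum_{|a|=k}\ \sum_{b\notin J(a)}(x_b^Tz_a)\,x_b\otimes e_{J(a)\cup\{b\}}. \tag{11}
$$

A nonzero term requires $b$ to be a child of $a$, a sibling of $a$, or a child of a sibling. Each set $J(a)\cup\{b\}$ arises from at most two such pairs $(a,b)$.

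For $k\le L$, the children contribute

$$
\sqrt Ns_{k+1}\big(\phi_{k+1}+O(\sqrt{\lambda/N})\big)=\sqrt\lambda\,\phi_{k+1}+O(\tau).
$$

For fixed $a$, the squares of the remaining coefficients $x_b^Tz_a$ sum to at most

$$
\frac{N-1}{(N-1)^2}+\frac{N(N-1)s_{k+1}^2}{(N-1)^2}\le\frac{1+\lambda}{N-1}.
$$

Their total contribution to (11) is therefore $O(\tau)$. Since $S\phi_k=\lambda\phi_k$, this proves (9).

**Step 4: Eliminating the leaves.** Let $\mathcal V\subset\mathcal F$ consist of the vectors supported on levels at most $L+2$ whose blocks all lie in $F_{L+1}$. We have $\sum_aB_a^2=S\preceq2\lambda I$. By (5), the restrictions of $\mathcal C$ and $\mathcal C^T$ to $\mathcal V$ have norm $O(\sqrt\lambda)$. The restriction of $\mathcal B$ has norm at most $L+2$. Thus

$$
\mathcal Gv=\gamma\lambda v+O(\sqrt\lambda\,\|v\|)\qquad(v\in\mathcal V). \tag{12}
$$

We need a finer estimate for $\phi_{L+1}\in\mathcal V$. In (11) with $k=L+1$, every contributing $b$ is a leaf, and the component of $x_b$ outside $F_{L+1}$ has norm $s_{L+1}$. So the component of $\mathcal C\phi_{L+1}$ orthogonal to $\mathcal V$ has squared norm at most $2s_{L+1}^2\|S\|\le4$. Together with (10), this gives

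$$
\mathcal G\phi_{L+1}=\gamma\lambda\phi_{L+1}-\sqrt\lambda\,\phi_L+g+O(1),\qquad g\in\mathcal V,\quad\|g\|=O(\sqrt\lambda). \tag{13}
$$

Let $f_0,\dots,f_L$ be the standard basis of $\mathbb R^{L+1}$, and put $f_{-1}=f_{L+1}=0$. Define

$$
Tf_k=f_{k+1}-f_{k-1},\qquad Q=-2I+2f_0f_0^T+\gamma^{-1}f_Lf_L^T,\qquad H=\sqrt\lambda\,T+Q.
$$

Define maps from $\mathbb R^{L+1}$ to $\mathcal F$ by $U_0f_k=\phi_k$ for $0\le k\le L$, and

$$
U_1=U_0-\frac{\phi_{L+1}f_L^T}{\gamma\sqrt\lambda}.
$$

Equations (9) and (13) give

$$
\mathcal GU_1=U_0H-\frac{gf_L^T}{\gamma\sqrt\lambda}+O(\tau).
$$

The map $(U_0-U_1)H$ has range in $\mathcal V$ and norm $O(1)$. Hence $\mathcal GU_1-U_1H=Z+O(\tau)$ for a map $Z$ with range in $\mathcal V$ and norm $O(1)$.

Set $U=U_1-Z/(\gamma\lambda)$. By (12) and $\|H\|=O(\sqrt\lambda)$,

$$
\|U-U_0\|=O(\lambda^{-1/2}),\qquad\|\mathcal GU-UH\|=O(\tau).
$$

The ranges of both of these maps are supported on levels at most $L+3$.

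Since $T$ is skew-symmetric and $Q\succeq-2I$, we have $\|e^{-tH}\|\le e^{2t}$ for $t\ge0$. Duhamel's formula reads

$$
e^{-\eta\mathcal G}U-Ue^{-\eta H}=-\int_0^\eta e^{-t\mathcal G}(\mathcal GU-UH)e^{-(\eta-t)H}\,dt.
$$

Apply both sides to $f_0$ and take the inner product with $\phi_0$. Lemma 3 applies because $\eta\delta\le\xi\le\frac12$. With Lemma 1, it yields

$$
e^{\eta\lambda}u^TRu=f_0^Te^{-\eta H}f_0+O(\lambda^{-1/2}+\eta\tau). \tag{14}
$$

**Step 5: Evaluating the reduced matrix.** The matrix $T$ has the distinct eigenvalues $-\mathrm i\omega_j$, with orthonormal eigenvectors

$$
\psi_j=\sqrt{\frac2{L+2}}\sum_{k=0}^L\mathrm i^k\sin\Big(\frac{(k+1)j\pi}{L+2}\Big)f_k.
$$

The first and last coordinates of $\psi_j$ both have squared modulus $p_j$. Let $\bar Q$ be the diagonal part of $Q$ in this basis. Its diagonal entries are $-2+(2+1/\gamma)p_j$.

Because the eigenvalues of $T$ are distinct, there is a matrix $Y$, depending only on $L$ and $\gamma$, with $TY-YT=\bar Q-Q$. For $\bar H=\sqrt\lambda\,T+\bar Q$, we obtain

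$$
H(I+Y/\sqrt\lambda)-(I+Y/\sqrt\lambda)\bar H=O(\lambda^{-1/2}).
$$

Also $\|e^{-t\bar H}\|\le e^{2t}$. A second use of Duhamel's formula gives $e^{-\eta H}=e^{-\eta\bar H}+O(\lambda^{-1/2})$. Finally,

$$
f_0^Te^{-\eta\bar H}f_0=\sum_jp_j\,e^{\mathrm i\eta\sqrt\lambda\,\omega_j}e^{\eta(2-(2+1/\gamma)p_j)}.
$$

Taking real parts and substituting into (14) proves (7). ∎

### A.2 Proof of Lemma 3

We use $\delta$ only as an upper bound on the inner products, so by continuity we may assume $\delta>0$. Gershgorin's theorem, applied to the Gram matrix of $(x_i)_{i\in J}$, gives

$$
0\preceq\mathcal B\preceq I+\delta\mathcal N. \tag{15}
$$

Put

$$
\rho=\min\{2\xi,1\},\qquad h=2\eta\delta,\qquad\theta(t)=(2+\rho)\delta(t-\eta/2).
$$

On $[0,\eta]$ we have $|\theta|\le\frac32\eta\delta\le\frac34$, and therefore $|\sinh\theta|\le h$. We also have $h^2\le h\le\rho$ and $\lambda h^2\le4\xi^2$.

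Let $w(t)=e^{-\theta(t)\mathcal N}e^{-t(\mathcal H-\lambda I)}v$. Conjugation by $e^{-\theta\mathcal N}$ multiplies $\mathcal C$ by $e^{-\theta}$ and $\mathcal C^T$ by $e^\theta$. Writing $a=\langle w,\mathcal Bw\rangle$ and $b=\langle w,Sw\rangle$, we get

$$
\frac12\frac d{dt}\|w\|^2=-(2+\rho)\delta\langle w,\mathcal Nw\rangle+\lambda\|w\|^2-b+2a+2\sinh\theta\,\langle w,\mathcal Cw\rangle.
$$

By (6), the last term is at most $2h\sqrt{ab}\le\rho a+h^2b/\rho$. Now use (15), $b\ge\lambda\|w\|^2$ and $h^2\le\rho$:

$$
\frac12\frac d{dt}\|w\|^2\le\Big(2+\rho+\frac{\lambda h^2}\rho\Big)\|w\|^2\le(2+4\xi+4\xi^2)\|w\|^2.
$$

The weight does not change block $\emptyset$, and $\|w(0)\|\le e^k\|v\|$. Grönwall's inequality completes the proof. ∎

### A.3 Proof of Lemma 4

Here all implicit constants are absolute and independent of $\kappa$. Integrals are over $[0,1]$ unless indicated otherwise. Put $G=I+D$. By (5),

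$$
|\langle v,\mathcal Cw\rangle|\le\kappa\|\mathcal N^{1/2}v\|\,\|G^{1/2}w\|. \tag{16}
$$

Fix $u\in\mathbb R^d$, and let $v_k(t)$ be the level-$k$ part of $e^{-t\mathcal H}(u\otimes e_\emptyset)$. With $v_{-1}=v_{n+1}=0$,

$$
v_k'=-Dv_k+2\mathcal Bv_k-\mathcal Cv_{k-1}+\mathcal C^Tv_{k+1}. \tag{17}
$$

By Lemma 1, we must show that $\|v_0(1)\|\le\|u\|$. As in [6], we bound the error terms relative to the contraction that is actually available. Define

$$
\ell=\|v_1(1)\|^2+\int\big(\langle v_0,Dv_0\rangle+\langle v_1,Dv_1\rangle\big),\qquad X=\int\langle v_1,Gv_1\rangle.
$$

**Step 1: Higher levels are small.** Let $w=\sum_{k\ge2}e^{-kt}v_k$ and $P=\langle w,(\mathcal N+D)w\rangle$. Then $\langle w,Gw\rangle\le P$ and $\langle w,\mathcal Bw\rangle\le\kappa P$. By (16) and (17), for $\kappa\le\frac1{20}$,

$$
\begin{aligned}
\frac12\frac d{dt}\|w\|^2&=-P+2\langle w,\mathcal Bw\rangle+2\sinh t\,\langle w,\mathcal Cw\rangle-e^{-2t}\langle w,\mathcal Cv_1\rangle\\
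&\le-(1-5\kappa)P+\kappa\sqrt P\,\|G^{1/2}v_1\|\\
&\le-\tfrac12P+\kappa^2\|G^{1/2}v_1\|^2.
\end{aligned}
$$

Since $w(0)=0$, integration gives $\int P\le2\kappa^2X$. In particular,

$$
\int\|v_2\|^2=O(\kappa^2X). \tag{18}
$$

**Step 2: $X=O(\ell)$.** Let $y=G^{-1/2}v_1$ and $q=\mathcal CG^{-1}v_0$. Inequality (16) gives $\|\mathcal Cz\|\le\kappa\|G^{1/2}z\|$ for $z$ on level $0$. It also gives $\|G^{-1/2}\mathcal C^Tv_k\|\le\kappa\sqrt k\,\|v_k\|$. Moreover, $\|G^{-1/2}Dz\|^2\le\langle z,Dz\rangle$ for every $z$. Therefore

$$
\|\mathcal Cv_0-q\|\le\kappa\langle v_0,Dv_0\rangle^{1/2},\qquad\|q'\|\le\kappa\langle v_0,Dv_0\rangle^{1/2}+\kappa^2\|v_1\|.
$$

By (17), $y'=-G^{-1/2}q(0)+g$, where

$$
g=G^{-1/2}\big((q(0)-q)+(q-\mathcal Cv_0)-Dv_1+2\mathcal Bv_1+\mathcal C^Tv_2\big).
$$

The preceding estimates, $\|\mathcal Bv_1\|\le\kappa\|v_1\|$ and (18) give $\int\|g\|^2=O(\ell+\kappa^2X)$. Since $y(0)=0$,

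$$
y(t)=t\,y(1)+\int_0^tg-t\int_0^1g.
$$

As $\|y(1)\|^2\le\ell$, we have $\|y(t)\|^2=O(\ell+\kappa^2X)$ for every $t$. The inequality $G\preceq G^{-1}+2D$ now yields

$$
X\le\int\|y\|^2+2\ell=O(\ell+\kappa^2X).
$$

For small enough $\kappa$, this implies $X=O(\ell)$.

**Step 3: Energy balance.** Differentiate $\|v_0\|^2+\|v_1\|^2$ using (17), and integrate. The terms coupling levels $0$ and $1$ cancel, so

$$
\|u\|^2-\|v_0(1)\|^2\ge\ell-4\int\langle v_1,\mathcal Bv_1\rangle-2\int\langle v_2,\mathcal Cv_1\rangle.
$$

By (16), (18) and Step 2, the right side is at least $\ell-O(\kappa X)\ge(1-O(\kappa))\ell$. This is nonnegative when $\kappa$ is a sufficiently small absolute constant. ∎
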